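# Side Information in Denial-of-Service Attacks Against Real-Time Monitoring Systems: A Tight Scaling Law for Memoryless Leaks

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper, we determine how much side information can strengthen a denial-of-service attack on a monitoring system. An adversary jams $M$ of $N$ channels to maximize the average age of incorrect information. The channels carry updates of binary symmetric Markov sources and share a delivery probability $p\in(0,1)$. Kriouile, Assaad, Alloum, and Soleymani studied an adversary that hears only the acknowledgments. We allow any finite-alphabet memoryless observation of the packet loss and of the mismatch between source and monitor.

Over all source and jamming parameters, the largest factor by which their optimum can be exceeded is $1$, $1+\ln(N/M)$, $(N/M)^{1/\gamma}$, or $N/M$, up to constants that depend only on $p$ and the observation law. One likelihood ratio decides the case, and $\gamma>1$ solves an explicit equation. If acknowledgments are heard exactly, any leak about the mismatch in lost slots, however faint, makes this factor polynomial. For identical subsystems, we find the optimal value up to such constants for all parameter values. For one source with exact feedback, we also find in closed form the smallest energy price that deters the adversary.

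**Index Terms—** age of incorrect information, cyber-physical systems, information leakage, jamming policies, sequential detection.

## I. Introduction

Cyber-physical systems act on remote estimates, and a jammer can harm them by keeping these estimates wrong. The age of incorrect information (AoII) [3] measures this harm by the time for which the monitor has been in error. Under this metric, blocking a packet matters only if that packet would have corrected an error. The strength of an attack therefore depends on what the adversary knows about the mismatch between source and monitor.

Energy-limited jamming has been studied extensively in networked estimation, for channels without and with natural losses [5], [6], and for an attacker from whom the acknowledgments are hidden [7]. Jamming games based on the age of information appear in [8]–[10]. That metric does not depend on the mismatch.

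The two works closest to ours use the AoII and treat opposite extremes. In [2], the adversary knows the mismatch exactly, as happens when the source transmits only to correct an error. In [1], the source transmits in every slot in order to conceal the mismatch, and the adversary hears only ACK and NACK messages. The authors of [1] derive a threshold policy for one source and a Whittle index policy for many. They also show that, unlike in [2], a finite energy price stops all jamming.

Concealment is seldom perfect. A source may skip some redundant packets, or a real update may differ slightly from a redundant one in timing or length. We ask how far the attacks of [1] can then be improved. To our knowledge, the order of this improvement has not been determined before.

### A. Overview and Organization

We classify all finite-alphabet memoryless observation laws into four phases, with matching upper and lower bounds on the improvement (Theorems 3 and 4). The model of [1] lies on the boundary of the polynomial phase, which makes it sensitive to faint leaks. The full improvement occurs for slowly varying sources and effective jamming. The classification also shows that the acknowledgments and a faint leak can each be worth only a constant factor, while together they are worth a power of $N/M$.

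We use several classical ideas. Our likelihood sums are Shiryaev–Roberts statistics [11], [12]. Restarted sequential tests go back to Page [13] and are used for searching many sequences in [14]. The equation for $\gamma$ is Kesten's tail condition for random linear recursions [15], and the proof of Lemma 3 adapts Goldie's stationarity argument [16].

Section II bounds the damage to a single source and computes the deterring price. Section III gives a matching multi-source policy and the classification. Section IV evaluates examples, and Section V concludes.

## II. Single-Source Scenario

In this section, we add a general observation law to the model of [1] and bound what any jamming policy can achieve.

### A. Networked System Model

A binary source changes state in each slot with probability $r\in(0,1/2]$. The monitor's estimate is the last value delivered. Without jamming, a packet is delivered with probability $p\in(0,1)$. A jamming attempt succeeds with probability $q\in[0,1]$. The loss probabilities without and with jamming are thus
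$$b=1-p,\qquad a=b+pq .$$

Let $F(t)$, $B(t)$, and $H(t)$ be Bernoulli variables with means $r$, $b$, and $q$. They indicate a source flip, a natural loss, and a successful jamming attempt. Let $d(t)=1$ if slot $t$ is jammed, and $d(t)=0$ otherwise. The loss indicator is
$$e(t)=\max\{B(t),\,d(t)H(t)\}.$$
Let $m(t)$ indicate that the source in slot $t$ differs from the estimate held before that slot's delivery.

An *observation law* $P=(P_{00},P_{01},P_{10},P_{11})$ consists of four distributions on a finite alphabet. At the end of slot $t$, the adversary sees
$$Y(t)=Y_{m(t)e(t)}(t),\qquad Y_{me}(t)\sim P_{me}.$$
The variables $F(t),B(t),H(t),Y_{me}(t)$ are all independent, and we call them the *primitives*. The adversary knows the parameters. Its information $\mathcal F_t$ consists of private randomness and $Y(1),\dots,Y(t)$. The action $d(t)$ is $\mathcal F_{t-1}$-measurable.

**Example 1.** Suppose that the source always transmits when $m(t)=1$, and sends a redundant packet with probability $\kappa$ when $m(t)=0$. The adversary observes ACK, NACK, or silence. Then $\kappa=0$ is the model of [2]. The case $\kappa=1$ is the model of [1], which we call *feedback-only*.

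### B. Performance Index and Its Dynamics

The AoII starts at $A(0)=0$ and obeys
$$m(t)=\mathbb 1\{A(t-1)>0\}\oplus F(t),\qquad A(t)=\big(A(t-1)+1\big)\,m(t)\,e(t).$$
An *error run* is a maximal interval on which $A(t)>0$. Given the past, a run continues for another slot with probability at most $a(1-r)=1-1/L$, where
$$L=\frac1{1-a(1-r)},\qquad \max\{r,1-a\}\le \frac1L\le r+1-a. \tag{1}$$
Thus $L$ is the mean length of a run under permanent jamming. Since $\Pr(A(t)=k)\le r(1-1/L)^{k-1}$ for $k\ge1$, every policy satisfies
$$rb\le\Pr(A(t)>0)\le rL,\qquad \mathbb E A(t)\le rL^2\qquad(t\ge1). \tag{2}$$

Put $z_1=b(1-r)$ and $z_2=b(1-2r)$. Define $V(0)=0$ and
$$V(k)=\frac{k+z_2/(1-z_2)}{1-z_1}\quad(k\ge1),\qquad S(b)=\frac{br}{(1-z_1)(1-z_2)}.$$
Substitution shows that, for every $k\ge0$,
$$k+b\,\mathbb E\big[V\big((k+1)m(t)\big)\,\big|\,A(t-1)=k\big]=S(b)+V(k). \tag{3}$$
Hence the average AoII without jamming is $S(b)$. Replacing $b$ by $a$, the average under permanent jamming is
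$$S(a)=\frac{arL}{1-a(1-2r)}\ge \frac{b}{2}\,rL^2. \tag{4}$$

### C. Problem Statement

For a policy and a horizon $T$, let
$$\bar s_T=\frac1T\sum_{t=1}^T\mathbb EA(t),\qquad \bar d_T=\frac1T\sum_{t=1}^T\mathbb E d(t).$$
We first bound $\bar s_T$ in terms of $\bar d_T$. We then consider the objective $\liminf_T(\bar s_T-\lambda\bar d_T)$ of [1], where $\lambda$ is the energy price.

The answers depend on
$$Q=bP_{01}+pP_{00},\qquad \ell(y)=\frac{bP_{11}(y)}{Q(y)},\qquad \ell_*=\max_y\ell(y),$$
where $0/0=0$ and a positive number divided by zero is $\infty$. The law $Q$ describes an unjammed slot without a mismatch. The ratio $\ell$ weighs an uncorrected mismatch against that explanation. If $\ell_*<\infty$, then $\mathbb E_Q\ell=b$.

**Definition 1.** The *phase* of $P$ and its *gain* $G(n)$, for real $n\ge1$, are as follows.

| Phase | Condition | $G(n)$ |
|---|---|---|
| bounded | $\ell_*<1$ or $P_{11}=P_{01}$ | $1$ |
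| logarithmic | $\ell_*=1$ and $P_{11}\ne P_{01}$ | $1+\ln n$ |
| polynomial | $1<\ell_*<\infty$ | $n^{1/\gamma}$ |
| linear | $\ell_*=\infty$ | $n$ |

In the polynomial phase, $\gamma$ is the unique solution in $(1,\infty)$ of
$$\sum_yQ(y)\,\ell(y)^\gamma=1. \tag{5}$$

The phases are disjoint because $P_{11}=P_{01}$ implies $\ell_*\le1$. The left side of (5) is convex in $\gamma$, equals $b<1$ at $\gamma=1$, and tends to infinity. The root is therefore unique, and the derivative there is positive.

Throughout, $c$ and $C$ denote positive constants that may change between lines and **depend only on $p$ and $P$**. We write $f\asymp g$ if $cg\le f\le Cg$.

### D. Upper Bound for Every Jamming Policy

Call slot $t$ a *hit* if $d(t)=1$ and $A(t)>0$. Let $\bar h_T$ be the expected fraction of hits among the first $T$ slots. The next two lemmas bound the AoII by the hits, and the hits by a statistic that the adversary cannot influence.

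**Lemma 1.** *Every policy satisfies $\bar s_T\le 2rb/p^2+2L\bar h_T$.*

*Proof.* Consider an error run, truncated at $T$, with $U$ unjammed slots and $J$ hits. Its total AoII is
$$\tfrac12(U+J)(U+J+1)\le U(U+1)+J(J+1).$$

A run can start in a given slot only if the source flips there, which has probability $r$. Given the flip, $U\ge u$ requires natural losses in the first $u$ unjammed slots from that slot on. This has probability at most $b^u$. The terms $U(U+1)$ therefore contribute at most $2rT\sum_uub^u=2rbT/p^2$ in expectation.

Next, $J(J+1)/2$ counts the pairs of hits $t_1\le t_2$ in the run. Given a hit at $t_1$, the expected number of slots of the run from $t_1$ on is at most $L$. The terms $J(J+1)$ thus contribute at most $2LT\bar h_T$. ∎

Define the *null symbols* $Y^0(t)=Y_{0B(t)}(t)$. They are i.i.d. with law $Q$ and do not depend on the policy. Extend them independently to $t\le0$, and set
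$$R(t)=\sum_{k\ge0}\ \prod_{j=1}^k\ell\big(Y^0(t-j)\big).$$

**Lemma 2.** *If $\ell_*<\infty$, every policy satisfies*
$$\bar h_T\le \frac{rL}{T}\sum_{t=1}^T\mathbb E[d(t)R(t)].$$

*Proof.* Fix $0\le k<t$. Let $E_k$ be the event that $t$ is the first hit of its run and $A(t)=k+1$. Condition on the private randomness and on the primitives up to slot $t-k-1$. We may assume $A(t-k-1)=0$, since otherwise $E_k$ is impossible.

Let $\mathcal W$ be the set of words $(y_1,\dots,y_k)$ which, when observed in slots $t-k,\dots,t-1$, make the policy leave those slots unjammed and jam slot $t$. The event $E_k$ requires a flip followed by $k$ slots without one. It also requires $k$ natural losses that produce a word in $\mathcal W$. Its conditional probability is therefore at most
$$r(1-r)^k\sum_{\mathcal W}\prod_{j}bP_{11}(y_j)=r\sum_{\mathcal W}\Big[(1-r)^k\prod_jQ(y_j)\Big]\prod_j\ell(y_j).$$
The bracket is the probability of observing the same word with no flip in these $k$ slots. On that event, the observed symbols are the null symbols and $d(t)=1$. Hence
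$$\Pr(E_k)\le r\,\mathbb E\Big[d(t)\prod_{j=1}^k\ell\big(Y^0(t-j)\big)\Big].$$
Summing over $k$, the probability of a first hit at $t$ is at most $r\,\mathbb E[d(t)R(t)]$. Each first hit accounts for at most $L$ hits in expectation. ∎

**Lemma 3.** *Suppose that $\ell_*<\infty$ and $P_{11}\neq P_{01}$. For $R=R(t)$, every event $E$, and every $n\ge1$,*
$$\mathbb E[R\mathbb 1_E]\le C\,G(n)\big(\Pr(E)+1/n\big).$$

*Proof.* The $k$th term of $R$ has mean $b^k$, so $\mathbb ER=1/p$. We distinguish three cases.

*Case I* ($\ell_*<1$). Here $R\le1/(1-\ell_*)$.

*Case II* ($\ell_*=1$). Every term is at most one, so $\mathbb E[R\mathbb 1_E]\le k\Pr(E)+b^k/p$ for each integer $k\ge0$. Take $k=\lceil\ln n/\ln(1/b)\rceil$.

*Case III* ($\ell_*>1$). For $\beta=\max\{1,\gamma-1\}$, convexity gives $\mathbb E_Q\ell^\beta<1$. Minkowski's inequality then gives $\mathbb ER^\beta<\infty$, and so $\mathbb ER^{\gamma-1}\le C$.

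Let $x=n^{1/\gamma}$ and $\varphi(v)=\min\{v^\gamma,x^{\gamma-1}v\}$. Note that $\varphi(1+v)-\varphi(v)\le\gamma(1+v)^{\gamma-1}$. If $\ell$ is evaluated at an independent symbol with law $Q$, then $1+\ell R$ has the law of $R$. Therefore
$$\mathbb E\varphi(R)\le\mathbb E\varphi(\ell R)+\gamma\,\mathbb ER^{\gamma-1}.$$
On the other hand, (5) gives
$$\mathbb E[\varphi(\ell R)\mid R]\le\min\{R^\gamma,bx^{\gamma-1}R\}\le\varphi(R)-px^{\gamma-1}R\,\mathbb 1\{R\ge x\}.$$
As $\mathbb E\varphi(R)$ is finite, the two inequalities yield $\mathbb E[R\mathbb 1\{R\ge x\}]\le Cx^{1-\gamma}=Cx/n$. Thus $\mathbb E[R\mathbb 1_E]\le x\Pr(E)+Cx/n$. ∎

When lost slots reveal nothing about the mismatch, as in [1], we need a separate argument.

**Lemma 4.** *If $P_{11}=P_{01}$, every policy satisfies $\bar s_T\le Cr+8rL^2\bar d_T$.*

*Proof.* We may take $Y_{11}(t)=Y_{01}(t)$ without changing the law of the system. Let $\nu(t)$ be the number of consecutive losses ending at $t$. The event $\{\nu(t)=k\}$ is then independent of the flips in the last $k$ slots. As in [1], [4], it follows that $\mathbb EA(t)=\mathbb Es_{\nu(t)}$, where $s_0=0$ and
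$$s_j-s_{j-1}=(1-r)^j-(1-2r)^j\le rj(1-r)^{j-1}. \tag{6}$$

Fix $1\le i\le j$ and $\eta\in(0,1)$. If the last $j$ slots are lost, then the first $i$ of them contain either at least $\eta i$ unjammed losses or more than $(1-\eta)i$ jammed slots. The first alternative has probability at most $b^{\eta i}$. Markov's inequality bounds the second. The other $j-i$ slots are all lost with conditional probability at most $a^{j-i}$. Averaging over $t$ gives
$$\frac1T\sum_{t=1}^T\Pr(\nu(t)\ge j)\le\Big(b^{\eta i}+\frac{\bar d_T}{1-\eta}\Big)a^{j-i}. \tag{7}$$
With $\eta=1/2$ and $i=\lceil j/2\rceil$, equations (6) and (7) imply
$$\bar s_T\le r\sum_{j\ge1}jb^{j/4}+2r\bar d_T\sum_{j\ge1}j(1-1/L)^{\lfloor j/2\rfloor}.$$
The last sum equals $\sum_{k\ge0}(4k+1)(1-1/L)^k\le4L^2$. ∎

**Theorem 1.** *For every observation law, policy, horizon $T$, and $n\ge1$,*
$$\bar s_T\le Cr+CL\min\Big\{\bar d_T,\ rL\,G(n)\big(\bar d_T+1/n\big)\Big\}.$$

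*Proof.* Lemma 1 and $\bar h_T\le\bar d_T$ give the first bound. For the second, use Lemma 4 if $P_{11}=P_{01}$. If $\ell_*=\infty$, use Lemma 1 together with $\bar h_T\le rL$, which follows from (2). In all other cases, combine Lemmas 1–3. ∎

The next proposition shows, with explicit constants, that a leak can be worth an unbounded factor.

**Proposition 1.** *In Example 1, fix $0<\kappa<1$ and an integer $k\ge1$. Jam a slot exactly when the preceding $k$ symbols are NACKs. Let $r\to0$ and then $q\to1$. The long-run jamming rate tends to*
$$\alpha_k=\frac{(\kappa b)^k(1-\kappa b)}{1-\kappa+\kappa p(\kappa b)^k}.$$
*The ratio of this policy's average AoII to that of the best feedback-only policy with no larger jamming rate has lower limit at least $b^k/\alpha_k$.*

*Proof.* The count of consecutive NACKs, capped at $k$, and the indicator of $A(t)>0$ form a finite Markov chain. For $q<1$, it has one recurrent class, so its stationary law is continuous at $r=0$. There, the count continues with probability $\kappa b$ below $k$ and with probability $\kappa a$ at $k$, and otherwise resets. Its stationary weights are $(\kappa b)^j$ for $j<k$ and $(\kappa b)^k/(1-\kappa a)$ at $k$. Letting $a\to1$ gives $\alpha_k$.

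By (2), a run of length at least $k$ starts in a given slot with probability at least $(1-rL)rb^k(1-r)^{k-1}$. Such a run emits $k$ NACKs and is then jammed until it ends. Its expected total AoII is at least $\sum_{j\ge0}(j+1)(1-1/L)^j=L^2$. The average AoII divided by $rL^2$ thus has lower limit at least $b^k$.

For a feedback-only policy, (6) and (7) with fixed $i$ and $\eta$ give
$$\frac{\bar s_T}{rL^2}\le\frac{i^2}{L^2}+\Big(b^{\eta i}+\frac{\bar d_T}{1-\eta}\Big)a^{1-i}.$$
In the stated limit, $a\to1$ and $L\to\infty$. Letting $i\to\infty$ and then $\eta\to0$ bounds the upper limit by $\alpha_k$. ∎

### E. Closed-Form Expression of the Deterring Price

We say that the *feedback is exact* if $P_{11}(y)>0$ implies $P_{00}(y)=P_{10}(y)=0$. This holds in Example 1, and whenever the symbol includes the true ACK/NACK. In this case $\ell=P_{11}/P_{01}$ on the support of $P_{11}$. Hence $\ell_*\ge1$, with equality if and only if $P_{11}=P_{01}$.

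**Theorem 2.** *Suppose that the feedback is exact and $q>0$. If $\ell_*<\infty$, never jamming is optimal if and only if $\lambda\ge\lambda_\infty$, where*
$$\lambda_\infty=\frac{pq\,u_*}{1-z_1}\left[\frac{u_*\big(1+(\ell_*-1)u_*\big)}{r(1-u_*)}+\frac{z_2}{1-z_2}\right] \tag{8}$$
*and $u_*$ is the unique positive solution of*
$$u=r+\frac{(1-2r)\ell_*u}{1+(\ell_*-1)u}. \tag{9}$$
*If $\ell_*=\infty$, never jamming is suboptimal at every finite price.*

*Proof.* Let
$$u(t)=\Pr(m(t)=1\mid\mathcal F_{t-1}),\qquad w(t)=\mathbb E[A(t-1)+1\mid m(t)=1,\mathcal F_{t-1}].$$
Jamming raises the loss probability by $pq$. Summing (3) over time, and using (2) for the boundary terms, gives
$$\bar s_T-\lambda\bar d_T=S(b)+\frac1T\sum_{t=1}^T\mathbb E\big[d(t)(\Gamma(t)-\lambda)\big]+o(1), \tag{10}$$
where
$$\Gamma(t)=\frac{pq\,u(t)}{1-z_1}\Big[w(t)+\frac{z_2}{1-z_2}\Big].$$

A symbol with $\ell>0$ certifies a loss, and a symbol with $\ell=0$ certifies $A(t)=0$. Under either action, Bayes' rule therefore updates $(u,w)$ by
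$$\pi=\frac{\ell u}{1+(\ell-1)u},\qquad u'=r+(1-2r)\pi,\qquad w'=1+\frac{(1-r)\pi}{u'}\,w,$$
with $\pi=1$ if $\ell=\infty$. This map is nondecreasing in $\ell$, $u$, and $w$. The initial pair $(r,1)$ is the smallest possible one.

If $\ell_*<\infty$, iterating the map with $\ell=\ell_*$ from $(r,1)$ gives a nondecreasing sequence. Its limit is
$$u=u_*,\qquad w=\frac{u_*}{r(1-\pi_*)}=\frac{u_*\big(1+(\ell_*-1)u_*\big)}{r(1-u_*)},$$
where $\pi_*$ is the value of $\pi$ at $(\ell_*,u_*)$. The positive root of (9) is unique, since (9) is linear for $\ell_*=1$ and is otherwise a quadratic whose roots have opposite signs. The limit bounds every reachable pair, so $\Gamma(t)\le\lambda_\infty$. By (10), never jamming is optimal for $\lambda\ge\lambda_\infty$. If $\ell_*=\infty$, the same iteration has $w'=1+w$, and we set $\lambda_\infty=\infty$.

Now let $\lambda<\lambda_\infty$, and let $y_*$ maximize $\ell$. By monotonicity, there are $k$ and $\epsilon>0$ such that $k$ consecutive symbols $y_*$ force $\Gamma\ge\lambda+\epsilon$. After any history, this word occurs with probability at least $(rbP_{11}(y_*))^k$. By (10), jamming exactly when $\Gamma(t)>\lambda$ earns strictly more than $S(b)$. ∎

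**Remark 1.** For $\ell_*=1$, we have $u_*=1/2$, and (8) is the price found in [1]. It behaves as $q/(2r)$ when $r\to0$. For fixed $1<\ell_*<\infty$, equation (9) gives $1-u_*\sim r\ell_*/(\ell_*-1)$, so
$$\lambda_\infty\sim q(\ell_*-1)/r^2 .$$
A faint leak thus keeps the deterring price finite but raises its order from $1/r$ to $1/r^2$.

## III. Multi-Source Scenario

In this section, we show that Theorem 1 is tight even under a hard limit on the number of jammed channels.

### A. Problem Statement

There are $N$ subsystems with independent primitives. They share $p$ and $P$, and subsystem $i$ has its own $q_i$, $r_i$, and $L_i$. The adversary sees all the symbols and jams at most $M$ channels per slot, where $1\le M\le N$. Define
$$J_P=\sup_\phi\ \liminf_{T\to\infty}\ \sum_{i=1}^N\bar s^{\,i}_T ,$$
where $\phi$ ranges over the causal policies that obey this limit.

Let $J_{\rm fb}$ be the value under the feedback-only law. It is the optimum of the multi-source problem in [1], so it bounds the value of the Whittle index policy proposed there. Let $J_{\rm fix}$ be the best value obtained by permanently jamming $M$ fixed channels. This requires no observations, so $J_{\rm fix}\le\min\{J_P,J_{\rm fb}\}$.

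### B. Relaxation of the Constraint

**Proposition 2.** *For all $(q_i,r_i)$, we have $J_P\le C\,G(N/M)\,J_{\rm fix}$. For identical subsystems,*
$$J_P\le C\big[Nr+ML\min\{1,rL\,G(N/M)\}\big].$$

*Proof.* From the viewpoint of one subsystem, the primitives of the others are private randomness. Theorem 1 therefore applies to each subsystem with $n=N/M$. Summing and using $\sum_i\bar d^{\,i}_T\le M$ proves the second claim.

For the first, the vectors $(\bar d^{\,i}_T)_i$ and $(1/n)_i$ have entries in $[0,1]$ and sums at most $M$. Hence
$$J_P\le C\sum_ir_i+C\,G(n)\max_{|I|=M}\sum_{i\in I}r_iL_i^2 .$$
By (2) and (4), both $\sum_ir_i$ and the maximum are at most $CJ_{\rm fix}$. ∎

### C. Search-and-Probe Jamming Policy

We now consider one jammer and $n$ identical subsystems, outside the bounded phase. Then $P_{11}\ne P_{01}$, so we can fix a symbol $y_0$ with
$$\Delta=P_{11}(y_0)-P_{01}(y_0)>0.$$
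Give each symbol the score
$$\psi(y)=\mathbb 1\{y=y_0\}-\tfrac12\big(P_{11}(y_0)+P_{01}(y_0)\big).$$
A *probe* jams one channel in consecutive slots. It stops as soon as the total score observed during the probe is negative, or after $\lfloor L\rfloor$ slots.

Let $\pi_i(t)=\Pr(A^i(t)>0\mid\mathcal F_t)$. The subsystems are conditionally independent given the observations, so $\pi_i$ is updated from channel $i$'s own actions and symbols.

**Algorithm 1** (search and probe with threshold $\theta$). In each slot $t$:

1. If a probe is in progress, continue it.
2. Otherwise, if some channel has $\pi_i(t-1)\ge\theta$, start a probe on one such channel.
3. Otherwise, stay idle.

A slot that belongs to a probe is *busy*. The next lemma shows that probes dismiss false alarms quickly and still exploit real errors.

**Lemma 5.** *Suppose that $L\ge4/\Delta$. Given the observations before a probe that starts with posterior $\pi$, its expected duration is at most $C+\pi L$. The expected total AoII of the probed channel during the probe is at least $c\pi L^2$.*

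*Proof.* In a jammed slot without a mismatch, the symbol has law $aP_{01}+(1-a)P_{00}$. By (1), its mean score is at most $-\Delta/2+1/L\le-\Delta/4$. Let $\tau$ be the first time the total score becomes negative when computed from the symbols $Y_{0,\max\{B,H\}}$. Hoeffding's inequality gives $\Pr(\tau>j)\le e^{-j\Delta^2/8}$, so $\mathbb E\tau\le C$.

The probe can outlast $\tau$ only if it starts in error or a flip occurs in its first $\tau$ slots. These events have probabilities $\pi$ and at most $r\,\mathbb E\tau$. Since $rL\le1$, the expected duration is at most $2\,\mathbb E\tau+\pi L$.

For the second claim, consider three conditionally independent events:

- The probe starts in error. This has probability $\pi$.
- Each of the next $\lfloor L\rfloor$ slots has $F=0$ and $\max\{B,H\}=1$. This has probability $(1-1/L)^{\lfloor L\rfloor}\ge1/4$.
- The partial sums of $\psi(Y_{11})$ stay nonnegative. This has probability at least $c$, because a random walk with positive mean stays nonnegative forever with positive probability [17].

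When all three occur, the probe and the error both last $\lfloor L\rfloor$ slots. The total AoII is then at least $\lfloor L\rfloor^2/2$. ∎

It remains to show that large posteriors arise often. Let $K=1/\min\{Q(y):Q(y)>0\}$.

**Lemma 6.** *Suppose that, after any history, a channel is unjammed for $j$ slots and emits $y_1,\dots,y_j$, all in the support of $Q$. Define*
$$\rho_0=0,\qquad\rho_l=\ell(y_l)(1+\rho_{l-1}). \tag{11}$$
*If $x\ge1$ and $j$ is the first index with $\rho_j\ge x$, the posterior after these slots is at least*
$$\frac{(1-2r)^j}{1/(rx)+2Kj}.$$

*Proof.* Let $\pi^{(l)}$ be the posterior after $l$ of the slots, and put $u=r+(1-2r)\pi^{(l)}$. For $y=y_{l+1}$, Bayes' rule gives
$$\pi^{(l+1)}=\frac{u\,bP_{11}(y)}{(1-u)Q(y)+u\big(bP_{11}(y)+pP_{10}(y)\big)}\ge\frac{\ell(y)\,u}{1+Ku}. \tag{12}$$
Let $D_l=1+Kr\sum_{i<l}(1+\rho_i)$. We claim that $\pi^{(l)}\ge(1-2r)^lr\rho_l/D_l$.

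This is trivial for $l=0$. If it holds for $l$, then $u\ge v/D_l$, where $v=(1-2r)^{l+1}r(1+\rho_l)$. The right side of (12) increases with $u$, so
$$\pi^{(l+1)}\ge\frac{\ell(y)v}{D_l+Kv}\ge\frac{(1-2r)^{l+1}r\rho_{l+1}}{D_{l+1}}.$$
This proves the claim. Finally, $\rho_j\ge x$ and $D_j\le1+2Krjx$. ∎

In the polynomial phase, let $\mu=\mathbb E_Q[\ell^\gamma\ln\ell]>0$, and set
$$x=n^{1/\gamma},\qquad k=1+\lfloor2\ln x/\mu\rfloor .$$
In the logarithmic phase, let $\omega=Q(\ell=1)\in(0,b]$, and set
$$x=k=1+\lfloor\ln n/\ln(1/\omega)\rfloor .$$
In both cases, $x\ge cG(n)$ and $k\le C(1+\ln n)$.

For the analysis only, we divide each channel's time axis into consecutive *trials*. A trial fails in its opening slot if $B=1$ there. Otherwise it continues through slots $l=1,2,\dots$. From the null symbols $y_l$ of these slots, compute $\rho_l$ by (11) and $Z_l=\prod_{i\le l}\ell(y_i)$. After slot $l$, apply the first rule that fits:

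1. If $F=1$ in this slot or $Z_l<1$, the trial fails.
2. If $\rho_l\ge x$, the trial succeeds.
3. If $l=k$, the trial fails.

If no rule fits, the trial continues. Trials depend only on the primitives. They are therefore unaffected by the policy and independent across channels.

**Lemma 7.** *In the logarithmic and polynomial phases, suppose that $L\ge\max\{k,4\}$. For all large $t$, the probability that some channel ends a successful trial in slot $t$ is at least $c$.*

*Proof.* Ignore the flips for the moment. Let $\tau$ be the first $l$ with $\rho_l\ge x$, and let $E$ be the event that $\tau\le k$ and $Z_l\ge1$ for all $l\le\tau$.

In the logarithmic phase, $k$ consecutive symbols with $\ell=1$ give $E$. Thus $\Pr(E)\ge\omega^k\ge\omega/n$.

In the polynomial phase, (5) makes $\widetilde Q=\ell^\gamma Q$ a distribution. Under it, $\ln\ell-\mu/2$ has positive mean. Hence, with $\widetilde Q$-probability at least $c$, we have $\ln Z_l\ge\mu l/2$ for all $l$. This implies $E$, since $\rho_l\ge Z_l$. On $E$, we also have $Z_\tau\le\rho_\tau\le2\ell_*x$. Changing measure at $\tau$ gives
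$$\Pr(E)=\mathbb E_{\widetilde Q}\big[Z_\tau^{-\gamma}\mathbb 1_E\big]\ge c\,(2\ell_*x)^{-\gamma}\ge c/n .$$

A trial succeeds with probability $p(1-r)^k\Pr(E)$. This is at least $c/n$, because $r\le1/L\le1/4$ and $k\le L$. By Markov's inequality, the mean length of a trial is at most
$$1+\sum_{l\ge0}\Pr(Z_l\ge1)\le1+\sum_{l\ge0}b^l=1+1/p .$$

The trials of one channel are i.i.d., have bounded length, and have length one with positive probability. By the discrete renewal theorem [17], the probability that a trial starts at $t$ converges to the reciprocal of the mean length. For large $t$, each channel therefore ends a successful trial at $t$ with probability at least $c/n$. Independence across the $n$ channels completes the proof. ∎

**Proposition 3.** *Outside the bounded phase, one jammer facing $n$ identical subsystems can achieve a total average AoII of at least $cL\min\{1,rL\,G(n)\}$.*

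*Proof.* We distinguish two cases.

*Case I* (logarithmic or polynomial phase). If $L<\max\{k,4/\Delta\}$, then $L\le C(1+\ln n)$, and so $L^2G(n)\le Cn$. The value $nrb$ guaranteed by (2) then suffices.

Otherwise, $L\ge4$ and $(1-2r)^k\ge(1-2/L)^L\ge1/16$. Run Algorithm 1 with
$$\theta=\frac1{16\big(1/(rx)+2Kk\big)} .$$
For each slot $t$ in which a successful trial ends, select one such trial, say on channel $i$. We charge $t$ to a busy slot as follows.

- If channel $i$ was jammed during the trial, charge $t$ to a slot in which this happened.
- Otherwise, the opening slot of the trial was delivered and no flip followed. The subsequent observations were then the null symbols. Lemma 6 gives $\pi_i(t)\ge\theta$, so slot $t+1$ is busy. Charge $t$ to it.

A busy slot has one jammed channel and lies in one trial of that channel. It thus receives at most one charge of each kind. By Lemma 7, the expected number of busy slots up to $T$ is at least $cT$ for large $T$.

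By Lemma 5, the conditional expected AoII of each probe is at least $cL^2/(1/\theta+L)$ times its conditional expected duration. Sum over the probes started by time $T$, all of which end by $T+L$. The total average AoII is at least
$$\frac{cL^2}{1/\theta+L}\ge\frac{cL^2}{1/(rG(n))+L}\ge cL\min\{1,rL\,G(n)\}.$$

*Case II* (linear phase). If $L<4/\Delta$, the value $nrb$ again suffices. Otherwise, choose $y_*$ with $Q(y_*)=0<P_{11}(y_*)$, and run Algorithm 1 with $\theta=bP_{11}(y_*)$.

Seeing $y_*$ in an unjammed slot gives a posterior of at least $\theta$. In an idle slot, given the past, each channel independently emits $y_*$ with probability at least $r\theta$. An idle slot is therefore followed by a new probe with probability at least $c\min\{1,nr\}$.

Probes last at most $L$ slots. The expected number of probes started by time $T+1$ is thus at least $cT/(L+1/(nr))$. By Lemma 5, each yields an expected AoII of at least $cL^2$. This gives the claim with $G(n)=n$. ∎

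### D. The Largest Possible Improvement

We can now state the two main results.

**Theorem 3.** *Fix $p\in(0,1)$ and a finite-alphabet observation law $P$. For identical subsystems,*
$$J_P\asymp Nr+ML\min\big\{1,\ rL\,G(N/M)\big\},$$
*uniformly over $q\in[0,1]$, $r\in(0,1/2]$, and $1\le M\le N$.*

*Proof.* The upper bound is Proposition 2. By (2), $J_P\ge Nrb$, so it remains to achieve the second term.

In the bounded phase, jam $M$ fixed channels and use (4). In the other phases, form $M$ disjoint groups of $\lfloor N/M\rfloor$ channels, and apply Proposition 3 to each. Since $G$ is nondecreasing and $G(2n)\le2G(n)$, rounding loses at most a factor of two. ∎

**Theorem 4.** *Fix $p\in(0,1)$ and a finite-alphabet observation law $P$, both common to all subsystems. For all $1\le M\le N$,*
$$\sup_{(q_i,r_i)_{i\le N}}\ \frac{J_P}{J_{\rm fb}}\ \asymp\ G(N/M).$$
*Identical subsystems attain this order whenever $L^2\ge N/M$ and $rL\,G(N/M)\le1$.*

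*Proof.* Proposition 2 and $J_{\rm fix}\le J_{\rm fb}$ give the upper bound.

Let $n=N/M$. The feedback-only law is in the bounded phase. Under the stated conditions, Theorem 3 gives $J_{\rm fb}\asymp MrL^2$ and $J_P\asymp MrL^2G(n)$.

The conditions can always be met. For $q=1-1/(2n)$ and $r=p/(4n^2)$, equation (1) gives $n\le L\le2n/p$. Hence $L^2\ge n$ and $rL\,G(n)\le rLn\le1/2$. ∎

**Remark 2.** The model of [1] has $\ell_*=1$. With exact feedback, any difference between $P_{11}$ and $P_{01}$ gives $\ell_*>1$, so the largest improvement grows as a power of $N/M$. In the polynomial phase, $1=\mathbb E_Q\ell^\gamma\le b\,\ell_*^{\gamma-1}$, and therefore
$$\frac1\gamma\le\frac{\ln\ell_*}{\ln\ell_*+\ln(1/b)} .$$
Example 1 attains equality. Among all laws with a given $\ell_*$, independently skipping redundant packets thus gives the adversary the largest exponent.

## IV. Numerical Results

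In this section, we evaluate the formulas above. No simulation is involved.

### A. Single-Source Scenario

In Example 1, $\ell_*=1/\kappa$. For the parameters $p=q=0.9$ and $r=0.1$ used in [1], Theorem 2 gives the following prices.

| $\kappa$ | 1 | 0.99 | 0.9 | 0.5 | 0 |
|---|---|---|---|---|---|
| $\lambda_\infty$ | 4.49 | 4.79 | 8.59 | 61.5 | $\infty$ |

The first entry agrees with the value of about 4.5 reported in [1]. Skipping one redundant packet in ten nearly doubles it.

For $p=0.2$, $\kappa=0.5$, and $k=5$, the limiting jamming rate in Proposition 1 is about $1.2\%$. In that limit, the attack causes more than 26 times the AoII of any feedback-only attack with the same rate.

### B. Multi-Source Scenario

In Example 1 with $0<\kappa<1$, equation (5) gives $1/\gamma=\ln\kappa/\ln(\kappa b)$. The exponents of $N/M$ for the two channel qualities used in [1] are as follows.

| $\kappa$ | 1 | 0.99 | 0.9 | 0.5 | 0 |
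|---|---|---|---|---|---|
| $p=0.2$ | 0 | 0.043 | 0.321 | 0.756 | 1 |
| $p=0.8$ | 0 | 0.006 | 0.061 | 0.301 | 1 |

Finally, suppose that the adversary sees two conditionally independent bits. The first equals $m(t)$ with probability $\sigma/(1+\sigma)$, where $1<\sigma<1/b$. The second is the acknowledgment, flipped with probability $\delta\le1/2$. Then
$$\ell_*=\frac{\sigma b(1-\delta)}{b(1-\delta)+p\delta}.$$

The leak alone, which corresponds to $\delta=1/2$, is in the bounded phase. So are exact acknowledgments alone. Together, at $\delta=0$, they are in the polynomial phase.

The transition occurs at $\delta/(1-\delta)=(\sigma-1)b/p$. For $p=0.8$ and $\sigma=1.2$, the gain is polynomial for $\delta<1/21$, logarithmic at $\delta=1/21$, and bounded for larger $\delta$. A little noise on the overheard acknowledgments therefore reduces this leak to a constant-factor advantage.

## V. Conclusion

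In this paper, we determined how far memoryless side information can improve on the optimal feedback-only attack of [1]. For binary symmetric sources with a common delivery probability and a common finite-alphabet observation law, the largest improvement is bounded, logarithmic, polynomial, or linear in $N/M$. For identical subsystems, either fixed jamming or a search-and-probe policy is within a constant factor of optimal. For one source with exact feedback, we also found the exact deterring price.

Our constants depend on the observation law and are not uniform as the leak vanishes. Sharp constants, continuous alphabets, and leaks with memory remain open.
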